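# Decentralized Optimization with Similar Coupled Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A network of $n$ nodes minimizes $\sum_i f_i(x_i)$ subject to $\sum_i(A_ix_i-b_i)=0$, where the $f_i$ are smooth and strongly convex. In the worst case this takes $\sqrt{\kappa_f\kappa_A\kappa_W}\log(1/\varepsilon)$ communication rounds, where the three condition numbers describe the objectives, the constraints and the network. We determine how much of the factor $\sqrt{\kappa_A}$ can be removed when the $A_i$ are close to a common, unknown matrix.

We give a first-order method that keeps the optimal numbers of gradient computations and matrix multiplications, and a communication lower bound for span algorithms that matches it up to an absolute constant. The bounds match for small $\varepsilon$, condition numbers above absolute constants, and similarity levels within the spectral range of the constraints.

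Under mean-square similarity, the answer involves two matrix variances in different ways. It also depends on Kemeny's constant of the network, in addition to the spectral gap. In particular, the full product $\sqrt{\kappa_f\kappa_A\kappa_W}$ can be necessary even when all nodes have the same objective and solution, and their responses to every multiplier are arbitrarily close in mean square.

## 1 Introduction

We study the problem

$$\min_{x_1,\dots,x_n\in\mathbb R^d}\ F(x)=\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n(A_ix_i-b_i)=0. \tag{1}$$

The function $f_i$, the matrix $A_i\in\mathbb R^{m\times d}$ and the vector $b_i$ are private to node $i$ of a connected graph. Messages travel only along edges.

Yarmoshik et al. (2025) found the worst-case complexity of (1). Up to the factor $\log(1/\varepsilon)$, it is $\sqrt{\kappa_f}$ gradient computations, $\sqrt{\kappa_f\kappa_A}$ matrix multiplications and $\sqrt{\kappa_f\kappa_A\kappa_W}$ communication rounds. Their hard instance gives very different matrices to different nodes. In the following situations the matrices are ill-conditioned but alike.

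- **Fleets of devices.** Devices of one type share a resource, and $A_i$ maps the controls of device $i$ to its consumption. Each $A_i$ is a perturbation of a nominal model, while the costs $f_i$ are unrelated.
- **Exchange with missing activities.** Producers use a common technology matrix, but each lacks some of its columns. Individual deviations can be large even though their mean square is small.
- **Slowly varying systems.** Adjacent nodes have close matrices, while distant nodes need not.

In these cases a node can try to correct the conditioning locally, using its own matrix in place of the others. We ask how much communication this can save.

**Paper organization.** Section 2 compares our results with earlier work, and Section 3 defines the parameters. Section 4 builds the method. Section 5 states the upper and lower bounds, and Section 6 gives examples and limitations. The proofs are in the appendices.

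## 2 Related work and our contribution

Optimal methods for consensus optimization go back to Scaman et al. (2017). Salim et al. (2022) separated the gradient and matrix complexities under affine constraints. For coupled constraints, Nedić et al. (2018) obtained an accelerated rate when $A_i=I$, and Yarmoshik et al. (2025) treated general matrices. Later work covers composite objectives (Li and Lau, 2025), mixed constraints (Yarmoshik et al., 2026) and cross-coupled constraints (Obzherin et al., 2026). To our knowledge, none of these bounds for (1) benefits from closeness of the $A_i$.

Similarity has been studied extensively for the Hessians in consensus problems (Shamir et al., 2014; Arjevani and Shamir, 2015; Tian et al., 2022; Kovalev et al., 2022), including in mean square (Khaled and Jin, 2023). These methods apply to the dual of (1), but gain little there. The dual Hessians $A_i(\nabla^2f_i)^{-1}A_i^\top$ can be far apart even when all the $A_i$ coincide. For a common quadratic objective and deviations of norm $\Delta$, they differ by up to order $\Delta\sqrt{L_A}/\mu_f$. This gives the third row of Table 1.

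**Table 1.** Communication rounds, without the factor $\sqrt{\kappa_f}\log(1/\varepsilon)$. The parameters are defined in Section 3.

| Reference | Similarity assumed | Rounds |
|---|---|---|
| Nedić et al. (2018) | $A_i=I$ | $\sqrt{\kappa_W}$ |
| Yarmoshik et al. (2025, 2026) | none | $\sqrt{\kappa_W\kappa_A}$ |
| Tian et al. (2022), applied to the dual | uniform, with a common quadratic objective | $\sqrt{\kappa_W}(\kappa_A\kappa_\Delta)^{1/4}$, up to logarithms |
| This work | uniform | $\sqrt{\kappa_W\kappa_\Delta}$ |
| This work | row and column variances | $\sqrt{\kappa_W}\big(\sqrt{\kappa_c}+\sqrt{\kappa_r}\log(e\kappa_\Delta/\kappa_r)\big)$ |
| This work | row variance only | $\sqrt{\kappa_r\tau_W\log(e\tau_W)}$ |

The last three rows follow from a single formula, (3), for which we prove matching upper and lower bounds. The upper bound needs no similarity between the objectives.

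Several ingredients are borrowed. The lifting of (1) extends that of Yarmoshik et al. (2025), and our hard objective is adapted from theirs. The outer method is due to Salim et al. (2022). Averaging regularized local inverses is the idea behind DANE (Shamir et al., 2014). Logarithmically many gossip steps are used by Ye et al. (2023) to obtain rates in terms of global constants, and Yarmoshik and Klimenko (2026) prove a lower bound in that setting. Our layered example (Appendix B.4) belongs to that line of work and uses the alternating chain of Arjevani and Shamir (2015) and Scaman et al. (2017).

The main new ingredients are the preconditioner of Section 4.2 and the example of Appendix B.3. In that example every node holds the entire hard chain, yet no small neighborhood can advance along it.

## 3 Mathematical setting and assumptions

We write $X\lesssim Y$ if $X\preceq CY$ for an absolute constant $C$, and $X\asymp Y$ if this holds in both directions. Matrix norms are spectral. Constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

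**Assumption 1.** Each $f_i$ is $L_f$-smooth and $\mu_f$-strongly convex. We set $\kappa_f=L_f/\mu_f$.

**Assumption 2.** Problem (1) is feasible, $\|A_i\|^2\le L_A$ for all $i$, and the nonzero eigenvalues of $S=\frac1n\sum_iA_iA_i^\top$ are at least $\mu_A>0$. We set $\kappa_A=L_A/\mu_A$.

**Assumption 3.** We have $n\ge2$. The gossip matrix $W$ is symmetric, and its off-diagonal nonzero entries correspond to the edges. It annihilates constant vectors and is scaled to have eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n=1$. The numbers $\kappa_W\le\tau_W$ satisfy

$$\frac1{\lambda_2}\le\kappa_W,\qquad \sum_{j=2}^n\frac1{\lambda_j}\le\tau_W .$$

When $W$ is a Laplacian, the sum is Kemeny's constant of the random walk $I-W$. It has order $1/\lambda_2$ on a path and order $n$ on an expander.

**Assumption 4.** For some matrix $A_0$, which the nodes need not know, the deviations $E_i=A_i-A_0$ satisfy

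$$\frac1n\sum_iE_iE_i^\top\preceq\delta_r^2I,\qquad \frac1n\sum_iE_i^\top E_i\preceq\delta_c^2I,\qquad\max_i\|E_i\|\le\Delta, \tag{2}$$

where $\mu_A\le\delta_r^2\le\delta_c^2\le\Delta^2\le L_A$. We set $\kappa_r=\delta_r^2/\mu_A$, $\kappa_c=\delta_c^2/\mu_A$ and $\kappa_\Delta=\Delta^2/\mu_A$.

The first two bounds control the *row variance* and the *column variance*, familiar from matrix concentration (Tropp, 2015). The row variance measures how much the responses $A_i^\top z$ to a multiplier $z$ differ between nodes. Assumption 4 always holds with $A_0=0$ and $\delta_r^2=\delta_c^2=\Delta^2=L_A$.

Our complexity measure is $\Phi=\Phi_1+\Phi_2$, where

$$\Phi_1=\sqrt{\min\{\kappa_W\kappa_c,\ \tau_W\kappa_r\}},\qquad \Phi_2=\sqrt{\kappa_r\min\{\kappa_Wh^2,\ \tau_Wh\}},\qquad h=1+\log\min\Big\{\frac{\kappa_\Delta}{\kappa_r},\tau_W\Big\}. \tag{3}$$

Since $1+\log t\le2\sqrt t$, we always have $\Phi\le3\sqrt{\kappa_W\kappa_\Delta}\le3\sqrt{\kappa_W\kappa_A}$.

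Let $\mathbf A=\operatorname{diag}(A_1,\dots,A_n)$, $\mathbf b=\operatorname{col}(b_1,\dots,b_n)$, $\mathbf W=W\otimes I_m$ and $\mathbf S=I_n\otimes S$. Let $\Pi$ be the orthogonal projector onto the consensus vectors $\mathbf 1\otimes v$, and let $\Pi^\perp=I-\Pi$. For $\delta>0$ put

$$\mathbf H_\delta=\mathbf A\mathbf A^\top+\delta^2I,\qquad\mathbf S_\delta=\mathbf S+\delta^2I .$$

The matrices $\mathbf S$, $\mathbf W$ and $\Pi$ commute, and $\Pi\mathbf A\mathbf A^\top\Pi=\Pi\mathbf S$. We measure the size of an instance with solution $x^*$ by

$$R^2=\|x^*\|^2+\|\nabla F(x^*)\|^2/L_f^2+\|\Pi^\perp\mathbf b\|^2/\mu_A .$$

## 4 Derivation of the algorithm

We have $\|E_i\|^2\le n\delta_r^2$ and $n\le\tau_W+1\le2\tau_W$. Capping $\delta_c^2$ and $\Delta^2$ at $2\tau_W\delta_r^2$ therefore preserves (2) and does not increase $\Phi$. For the upper bound we may thus assume

$$\delta_c^2\le2\tau_W\delta_r^2,\qquad\Delta^2\le e^h\delta_r^2. \tag{4}$$

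### 4.1 Strongly convex reformulation

Suppose that we have a polynomial $\mathbf W'$ in $\mathbf W$ and symmetric block-diagonal matrices $\mathbf Q_\delta$ such that

$$\mathbf W'\asymp\Pi^\perp,\qquad\tfrac12\mathbf H_\delta^{-1}\preceq\mathbf Q_\delta\preceq\tfrac32\mathbf H_\delta^{-1}. \tag{5}$$

Define

$$\mathbf C=[\mathbf A\ \ \Delta I],\qquad\mathbf B=[\mathbf A\ \ \mathbf W'\mathbf C],\qquad\mathcal U=\mathbb R^{nd}\times\operatorname{range}(\mathbf C^\top\mathbf W').$$

The matrix $\mathbf C$ is surjective, so $\mathbf W'\mathbf C$ has the same range as $\Pi^\perp$. Hence (1) is equivalent to

$$\min_{u=(x,y)\in\mathcal U}G(u)=F(x)+\frac{\mu_f}2\big\|\mathbf Q_\Delta^{1/2}(\mathbf Bu-\mathbf b)\big\|^2\quad\text{s.t.}\quad\mathbf Bu=\mathbf b. \tag{6}$$

Yarmoshik et al. (2025) use a scalar in place of $\mathbf C$. With our choice, the transfers between nodes are scaled by the nodes' own matrices.

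**Lemma 1.** On $\mathcal U$, the function $G$ is $\mu_G$-strongly convex and $L_G$-smooth, with $\mu_G\asymp\mu_f$ and $L_G\asymp L_f$. Moreover,

$$\mathbf B\mathbf B^\top\asymp\Pi\mathbf S+\Pi^\perp\mathbf S_\Delta .$$

### 4.2 Preconditioner

On consensus vectors we want to approximate $(S+\delta_r^2I)^{-1}$. The average of the local inverses $(A_iA_i^\top+\delta_r^2I)^{-1}$ can be much larger than this. We therefore couple the local systems by a penalty on disagreement, using as little communication as possible.

Put $a=\max\{1/\kappa_W,\ \delta_c^2/(2\tau_W\delta_r^2)\}$, which is at most $1$ by (4). Let $\psi$ be a polynomial with

$$\psi(0)=0,\qquad\tfrac12\min\{1,t/a\}\le\psi(t)\le\tfrac32\quad\text{on }[0,1]. \tag{7}$$

Set $\mathbf V=\psi(\mathbf W)$ and $\mathbf M=\mathbf H_{\delta_r}+\delta_c^2\mathbf V$.

**Lemma 2.** $\ \Pi\mathbf S_{\delta_r}^{-1}\preceq\Pi\mathbf M^{-1}\Pi\preceq6\,\Pi\mathbf S_{\delta_r}^{-1}$.

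Next, take a symmetric matrix $\mathbf M'$ and a polynomial $\mathbf P$ in $\mathbf W$ such that

$$\mathbf M'\asymp\mathbf M^{-1},\qquad\mathbf P\Pi=\Pi,\qquad\|\mathbf P-\Pi\|\le\delta_r/\Delta. \tag{8}$$

The preconditioner is $\mathbf N=\mathbf P\mathbf M'\mathbf P+\mathbf Q_\Delta$.

**Lemma 3.** The matrix $\mathbf Z=\mathbf B^\top\mathbf N\mathbf B$ has the same kernel as $\mathbf B$. Its nonzero eigenvalues lie in $[c_1/\kappa_r,\ c_2]$ for absolute constants $c_1,c_2>0$.

### 4.3 Chebyshev acceleration

Let $T_k$ be the Chebyshev polynomial of degree $k$. For $0<\alpha<\beta$ and $k=\lceil\sqrt{\beta/\alpha}\rceil$, define the polynomial $q_{\alpha,\beta}$ by

$$1-t\,q_{\alpha,\beta}(t)=T_k\Big(\frac{\beta+\alpha-2t}{\beta-\alpha}\Big)\Big/T_k\Big(\frac{\beta+\alpha}{\beta-\alpha}\Big),$$

and let $q_{\alpha,\alpha}=1/\alpha$. On $[\alpha,\beta]$ the right-hand side has modulus at most $2e^{-2}<1/2$. All its roots lie in that interval, so it is nonnegative and convex on $[0,\alpha]$. Consequently,

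$$\tfrac12\min\{1,t/\alpha\}\le t\,q_{\alpha,\beta}(t)\le\tfrac32\quad\text{on }[0,\beta]. \tag{9}$$

**Lemma 4.** Operators satisfying (5), (7) and (8) can be applied at the following costs, up to absolute constants.

| Operator | Multiplications by $\mathbf A,\mathbf A^\top$ | Multiplications by $\mathbf W$ |
|---|---|---|
| $\mathbf B,\ \mathbf B^\top$ | $1$ | $\sqrt{\kappa_W}$ |
| $\mathbf Q_\delta$, for $\delta^2\le L_A$ | $\sqrt{L_A}/\delta$ | $0$ |
| $\mathbf M'$ | $\sqrt{\kappa_A/\kappa_r}$ | $\Phi_1/\sqrt{\kappa_r}$ |
| $\mathbf P$ | $0$ | $\Phi_2/\sqrt{\kappa_r}$ |

### 4.4 Base algorithm

The APAPC method of Salim et al. (2022) minimizes $G$ subject to $\mathbf Ku=\mathbf b'$.

> **Algorithm 1 (APAPC).** Start from $u^0=u_f^0=z^0=0$. For $k=0,1,\dots$:
>
> 1. $u_g=\sigma u^k+(1-\sigma)u_f^k$ and $g=\nabla G(u_g)-\mu_Gu_g$
> 2. $u^{k+1/2}=(1+\eta\mu_G)^{-1}\big(u^k-\eta(g+z^k)\big)$
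> 3. $z^{k+1}=z^k+\theta\,\mathbf K^\top(\mathbf Ku^{k+1/2}-\mathbf b')$
> 4. $u^{k+1}=(1+\eta\mu_G)^{-1}\big(u^k-\eta(g+z^{k+1})\big)$
> 5. $u_f^{k+1}=u_g+\frac{2\sigma}{2-\sigma}(u^{k+1}-u^k)$

**Proposition 1** (Salim et al., 2022, Proposition 1, specialized). Let $G$ be $L_G$-smooth and $\mu_G$-strongly convex on a Euclidean space, and put $\kappa_G=L_G/\mu_G$. Suppose that $\mathbf b'\in\operatorname{range}\mathbf K$ and that the nonzero eigenvalues of $\mathbf K^\top\mathbf K$ lie in $[\frac12,\frac32]$. Take $\sigma=\frac12\sqrt{3/\kappa_G}$, $\eta=1/(4\sigma L_G)$ and $\theta=2/(3\eta)$. Then the constrained minimizer $u^*$ satisfies

$$\|u^k-u^*\|^2\le2\kappa_G\Big(1+\frac1{12\sqrt{\kappa_G}}\Big)^{-k}\Big(\|u^*\|^2+\frac{\|\nabla G(u^*)\|^2}{L_G^2}\Big).$$

To obtain this form, we bounded the initial potential in the cited result using smoothness and the bound $2\|\nabla G(u^*)\|^2$ on the squared norm of the least-norm multiplier.

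## 5 Main results

### 5.1 Algorithm

Our method is Algorithm 1 applied to (6), with the parameters of Proposition 1 and with line 3 computed as

$$z^{k+1}=z^k+\theta\,q_{c_1/\kappa_r,\,c_2}(\mathbf Z)\,\mathbf B^\top\mathbf N(\mathbf Bu^{k+1/2}-\mathbf b). \tag{10}$$

In each communication round, a node sends one vector of $\mathbb R^m$ to its neighbors.

**Theorem 1.** Let Assumptions 1–4 hold, let $\varepsilon>0$, and put $\mathcal T=\sqrt{\kappa_f}\log(e+\kappa_fR^2/\varepsilon)$. The method reaches $\|x^k-x^*\|^2\le\varepsilon$ with

- $O(\mathcal T)$ computations of $\nabla F$,
- $O(\sqrt{\kappa_A}\,\mathcal T)$ multiplications by $\mathbf A$ and $\mathbf A^\top$,
- $O(\Phi\,\mathcal T)$ communication rounds.

### 5.2 Lower bounds

We use a version of the span model of Yarmoshik et al. (2025) in which nodes may also exchange primal vectors. Node $i$ keeps subspaces $\mathcal M_i\subseteq\mathbb R^d$ and $\mathcal H_i\subseteq\mathbb R^m$, initially $\{0\}$ and $\operatorname{Span}\{b_i\}$. A *span algorithm* enlarges them through any sequence of the following rounds, and outputs $x_i\in\mathcal M_i$.

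1. A gradient round adds $\nabla f_i(x)$ to $\mathcal M_i$ for all $x\in\mathcal M_i$.
2. A matrix round adds $A_i\mathcal M_i$ to $\mathcal H_i$ and $A_i^\top\mathcal H_i$ to $\mathcal M_i$.
3. A communication round adds $\mathcal M_j$ to $\mathcal M_i$ and $\mathcal H_j$ to $\mathcal H_i$ for all neighbors $j$ of $i$.

**Theorem 2.** There are absolute constants $c_0,C_0>0$ with the following property. Let

$$\kappa_f,\kappa_A\ge2,\qquad1\le\kappa_r\le\kappa_c\le\kappa_\Delta\le\kappa_A,\qquad C_0\le\kappa_W\le\tau_W,\qquad0<\varepsilon\le c_0/\kappa_f^2 .$$

For each bound below, there is an instance satisfying Assumptions 1–4 with $R\le1$ on which every span algorithm that reaches $\|x-x^*\|^2\le\varepsilon$ uses

$$\begin{aligned}
N_f&=\Omega\big(\sqrt{\kappa_f}\log(1/\varepsilon)\big)&&\text{gradient rounds},\\
N_A&=\Omega\big(\sqrt{\kappa_f\kappa_A}\log(1/\varepsilon)\big)&&\text{matrix rounds},\\
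N_W&=\Omega\big(\sqrt{\kappa_f}\,\Phi\log(1/\varepsilon)\big)&&\text{communication rounds}.
\end{aligned}$$

In these instances all nodes have the same quadratic objective and the same $b_i$. The last two bounds remain valid if the nodes can also evaluate $\nabla f_i^*$ and proximal maps of $f_i$.

In this range $\mathcal T=O(\sqrt{\kappa_f}\log(1/\varepsilon))$, so Theorem 1 is optimal in all three resources at once. Substituting into (3) gives three special cases.

**Corollary 1.** In the setting of Theorem 2, the optimal number of communication rounds, divided by $\sqrt{\kappa_f}\log(1/\varepsilon)$, has the following order.

1. If $\kappa_r=\kappa_c=\kappa_\Delta$, it is $\sqrt{\kappa_W\kappa_\Delta}$.
2. If $\tau_W\ge\kappa_W\kappa_\Delta$, it is $\sqrt{\kappa_W}\big(\sqrt{\kappa_c}+\sqrt{\kappa_r}\log(e\kappa_\Delta/\kappa_r)\big)$.
3. If $\kappa_c=\kappa_\Delta=\kappa_A\ge\tau_W\kappa_r$, it lies between $\sqrt{\tau_W\kappa_r}$ and $\sqrt{\tau_W\kappa_r\log(e\tau_W)}$.

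Thus a small row variance alone removes $\kappa_A$ from the communication bound, but Kemeny's constant then takes the place of $\kappa_W$. When only the spectral gap is controlled, a small row variance gives no improvement at all.

**Theorem 3.** Let $\kappa_f,\kappa_A,\kappa_W,\varepsilon$ be as in Theorem 2, and let $\delta>0$ be arbitrary. There is an instance on a graph of maximum degree $6$, satisfying Assumptions 1–3 for some $\tau_W$ and with $R\le1$, such that:

- $f_i$, $b_i$ and $x_i^*$ do not depend on $i$;
- $\frac1n\sum_i\|(A_i-\bar A)^\top z\|^2\le\delta^2\|z\|^2$ for every $z$, where $\bar A=\frac1n\sum_iA_i$;
- every span algorithm needs $\Omega\big(\sqrt{\kappa_f\kappa_A\kappa_W}\log(1/\varepsilon)\big)$ communication rounds to reach $\|x-x^*\|^2\le\varepsilon$.

The usual path graph cannot prove Theorem 3. On a path $\tau_W\asymp\kappa_W$, so Theorem 1 gives a much smaller bound when $\delta^2\le\mu_A$ and $\kappa_A$ is large.

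## 6 Examples and limitations

- **Missing activities.** Let $A_i=A_0(I-J_i)$, where $J_i$ is a coordinate projector and $L_A=\|A_0\|^2$. Suppose that each column is missing at no more than $pn$ nodes, with $1/\kappa_A\le p\le1$. Then $E_iE_i^\top=A_0J_iA_0^\top$ and $E_i^\top E_i\preceq L_AJ_i$, so both variances are at most $pL_A$. The general communication bound is multiplied by $O(\sqrt p\log(e/p))$, even if every node has a deviation of norm $\|A_0\|$.
- **Slow variation.** Let $W$ be a weighted Laplacian, and suppose that $\|A_i-A_j\|\le\delta_0$ on every edge. The Poincaré inequality, applied to $i\mapsto A_ix$ and to $i\mapsto A_i^\top z$, bounds both variances around $\bar A$ by $\kappa_W\delta_0^2/2$.

Our lower bounds concern span algorithms, and the constructions choose $n$, $m$ and $d$. Similarity constants below $\mu_A$ must be rounded up in Theorem 1, and we do not claim optimality for the smaller classes they define. The method needs the constants in the assumptions. When $\tau_W<\kappa_Wh$, it also uses the eigenvalues of $W$ below $h/\tau_W$. We have not optimized the absolute constants or run experiments.

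## Appendix A. Proofs for Section 4 and Theorem 1

We use two facts repeatedly. First, $\|A_i^\top v\|\le\|A_j^\top v\|+2\Delta\|v\|$ implies $A_iA_i^\top+\Delta^2I\preceq6(A_jA_j^\top+\Delta^2I)$. Averaging over $i$ or over $j$ gives

$$\tfrac16\mathbf S_\Delta\preceq\mathbf H_\Delta\preceq6\mathbf S_\Delta,\qquad\text{hence}\qquad\mathbf Q_\Delta\asymp\mathbf S_\Delta^{-1}. \tag{11}$$

Second, for positive semidefinite $X$ and $Y$,

$$\Pi^\perp X\Pi^\perp\lesssim Y\quad\Longrightarrow\quad X+Y\asymp\Pi X\Pi+Y. \tag{12}$$

This follows from $X\preceq2\Pi X\Pi+2\Pi^\perp X\Pi^\perp$ and $\Pi X\Pi\preceq2X+2\Pi^\perp X\Pi^\perp$.

### A.1 Proof of Lemma 1

We have $\mathbf C\mathbf C^\top=\mathbf H_\Delta$, and $\mathbf W'$ commutes with $\mathbf S_\Delta$. By (11),

$$\mathbf W'\mathbf C\mathbf C^\top\mathbf W'\asymp\mathbf W'\mathbf S_\Delta\mathbf W'\asymp\Pi^\perp\mathbf S_\Delta. \tag{13}$$

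Applying (12) with $X=\mathbf A\mathbf A^\top$ and $Y=\Pi^\perp\mathbf S_\Delta$ proves the claim about $\mathbf B\mathbf B^\top$.

By (13), the nonzero singular values of $\mathbf S_\Delta^{-1/2}\mathbf W'\mathbf C$ are of order $1$. Together with (11), this gives, for $u=(x,y)\in\mathcal U$,

$$\|\mathbf S_\Delta^{-1/2}\mathbf W'\mathbf Cy\|\asymp\|y\|,\qquad\|\mathbf S_\Delta^{-1/2}\mathbf Ax\|\le\sqrt6\,\|x\|. \tag{14}$$

The triangle inequality now shows that $\omega(u):=\|x\|^2+\|\mathbf Q_\Delta^{1/2}\mathbf Bu\|^2\asymp\|u\|^2$. The Bregman divergence of $G$ along an increment $u$ lies between $\frac{\mu_f}2\omega(u)$ and $\frac{L_f}2\omega(u)$. ∎

### A.2 Proof of Lemma 2

We first show that every $w$ with $\Pi w=0$ satisfies

$$\Big\|\sum_iE_i^\top w_i\Big\|^2\le3n\delta_c^2\,w^\top\mathbf Vw. \tag{15}$$

Expand $w=\sum_{j\ge2}\varphi_j\otimes\hat w_j$ in orthonormal eigenvectors of $W$. Let $w^+$ collect the terms with $\lambda_j\ge a$, and let $w^-$ collect the rest. The column variance and (7) give

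$$\Big\|\sum_iE_i^\top w_i^+\Big\|^2\le n\delta_c^2\|w^+\|^2\le2n\delta_c^2\,(w^+)^\top\mathbf Vw^+ .$$

If $w^-\ne0$, then $a>1/\kappa_W$, so $2a\tau_W\delta_r^2=\delta_c^2$. For each $j$, Cauchy–Schwarz and the row variance give $\|\sum_i\varphi_j(i)E_i^\top\hat w_j\|\le\sqrt n\,\delta_r\|\hat w_j\|$. Therefore

$$\Big\|\sum_iE_i^\top w_i^-\Big\|^2\le n\delta_r^2\Big(\sum_{0<\lambda_j<a}\|\hat w_j\|\Big)^2\le n\delta_r^2\tau_W\sum_{0<\lambda_j<a}\lambda_j\|\hat w_j\|^2\le n\delta_c^2\,(w^-)^\top\mathbf Vw^- .$$

The last step uses $\lambda_j\le2a\psi(\lambda_j)$. Since $(\sqrt2s+t)^2\le3(s^2+t^2)$, inequality (15) follows.

Now write an arbitrary $z$ as $\mathbf 1\otimes v+w$ with $\Pi w=0$, and let $\bar A=\frac1n\sum_iA_i$. Then $\sum_iA_i^\top z_i=n\bar A^\top v+\sum_iE_i^\top w_i$, so (15) yields

$$n\|\bar A^\top v\|^2\le2\|\mathbf A^\top z\|^2+6\delta_c^2\,z^\top\mathbf Vz .$$

The variance around the mean is at most the variance around $A_0$, so $S\preceq\bar A\bar A^\top+\delta_r^2I$. Hence

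$$z^\top\Pi\mathbf S_{\delta_r}z\le n\|\bar A^\top v\|^2+2\delta_r^2\|z\|^2\le6\,z^\top\mathbf Mz .$$

Thus $\mathbf M\succeq\frac16\Pi\mathbf S_{\delta_r}$. We also have $\Pi\mathbf M\Pi=\Pi\mathbf S_{\delta_r}$.

For a consensus vector $r$, consider $r^\top\mathbf M^{-1}r=\max_z(2r^\top z-z^\top\mathbf Mz)$. Restricting $z$ to consensus vectors gives the lower bound of the lemma. Replacing $\mathbf M$ by $\frac16\Pi\mathbf S_{\delta_r}$ gives the upper bound. ∎

### A.3 Proof of Lemma 3

Let $X=\mathbf P\mathbf M^{-1}\mathbf P$. Since $\mathbf M\succeq(\delta_r/\Delta)^2\mathbf H_\Delta$, relations (8) and (11) give

$$\Pi^\perp X\Pi^\perp\preceq6(\Delta/\delta_r)^2(\mathbf P-\Pi)^2\mathbf S_\Delta^{-1}\preceq6\,\Pi^\perp\mathbf S_\Delta^{-1}.$$

By (11), (12), Lemma 2 and $\delta_r\le\Delta$,

$$\mathbf N\asymp X+\Pi^\perp\mathbf S_\Delta^{-1}+\Pi\mathbf S_\Delta^{-1}\asymp\Pi\mathbf S_{\delta_r}^{-1}+\Pi^\perp\mathbf S_\Delta^{-1}=:\mathbf N_0\succ0 .$$

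Hence $\ker\mathbf Z=\ker\mathbf B$ and $\mathbf Z\asymp\mathbf B^\top\mathbf N_0\mathbf B$. The last matrix has the same nonzero eigenvalues as $\mathbf N_0^{1/2}\mathbf B\mathbf B^\top\mathbf N_0^{1/2}$. By Lemma 1,

$$\mathbf N_0^{1/2}\mathbf B\mathbf B^\top\mathbf N_0^{1/2}\asymp\Pi\mathbf S\mathbf S_{\delta_r}^{-1}+\Pi^\perp .$$

The nonzero eigenvalues of the right-hand side lie in $[1/(1+\kappa_r),1]$. ∎

### A.4 Proof of Lemma 4

Take

$$\mathbf W'=\mathbf Wq_{1/\kappa_W,1}(\mathbf W),\qquad\mathbf Q_\delta=q_{\delta^2,\,\delta^2+L_A}(\mathbf H_\delta),\qquad\psi(t)=t\,q_{a,1}(t).$$

By (9), these satisfy (5) and (7). Their degrees give the first two rows of the table.

*The operator $\mathbf M'$.* Write $\mathbf Q=\mathbf Q_{\delta_c}$. We have $(\delta_r/\delta_c)^2\mathbf H_{\delta_c}\preceq\mathbf M\preceq\frac52\mathbf H_{\delta_c}$. Hence the spectrum of $Y=\mathbf Q^{1/2}\mathbf M\mathbf Q^{1/2}$ lies in $[\alpha,4]$, where $\alpha=\delta_r^2/(2\delta_c^2)$. Set

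$$\mathbf M'=q_{\alpha,4}(\mathbf Q\mathbf M)\,\mathbf Q=\mathbf Q^{1/2}q_{\alpha,4}(Y)\,\mathbf Q^{1/2}.$$

By (9), $\mathbf M'\asymp\mathbf M^{-1}$. It takes $O(\delta_c/\delta_r)$ applications of $\mathbf Q$ and $\mathbf M$. Each pair costs $O(\sqrt{L_A}/\delta_c)$ matrix multiplications and $O(a^{-1/2})$ communications. Multiplying gives the third row.

*The operator $\mathbf P$.* We cancel the smallest eigenvalues with separate Chebyshev factors, a device from the analysis of conjugate gradients (Axelsson and Lindskog, 1986). Let $a'=\max\{1/\kappa_W,h/\tau_W\}\le1$. For each $0<\lambda_j<a'$ put $k_j=\lceil\lambda_j^{-1/2}\rceil$ and

$$p_j(t)=T_{k_j}\Big(1-\frac{2t}{\lambda_j}\sin^2\frac{\pi}{4k_j}\Big).$$

Then $p_j(0)=1$ and $p_j(\lambda_j)=0$. Also $|p_j|\le1$ on $[0,1]$, because $\sin^2(\pi/(4k_j))\le\lambda_j$. Define

$$\mathbf P=\big(I-\mathbf Wq_{a',1}(\mathbf W)\big)^{\lceil h\rceil}\prod_{0<\lambda_j<a'}p_j(\mathbf W).$$

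Then $\mathbf P\Pi=\Pi$, and $\|\mathbf P-\Pi\|^2\le4^{-h}\le\delta_r^2/\Delta^2$ by (4).

The first factor has degree $O(h/\sqrt{a'})$. The product is empty unless $a'=h/\tau_W$, and in that case its degree is at most

$$2\sum_{0<\lambda_j<a'}\lambda_j^{-1/2}\le2\sqrt{a'}\,\tau_W=2h/\sqrt{a'}.$$

Finally, $h/\sqrt{a'}=\Phi_2/\sqrt{\kappa_r}$. ∎

### A.5 Proof of Theorem 1

Let $u^*=(x^*,y^*)$ solve (6). Put $q=q_{c_1/\kappa_r,\,c_2}$, $\mathbf K=(\mathbf Zq(\mathbf Z))^{1/2}$ and $\mathbf b'=\mathbf Ku^*$. By Lemma 3 and (9), the constraint $\mathbf Ku=\mathbf b'$ is equivalent to $\mathbf Bu=\mathbf b$, and the nonzero eigenvalues of $\mathbf K^2$ lie in $[\frac12,\frac32]$. Moreover,

$$\mathbf K^\top(\mathbf Ku-\mathbf b')=q(\mathbf Z)\mathbf B^\top\mathbf N(\mathbf Bu-\mathbf b),$$

which is the expression in (10). The space $\mathcal U$ contains all gradients of $G$ and the range of $\mathbf K$. Therefore Proposition 1 applies on $\mathcal U$.

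We have $\nabla G(u^*)=(\nabla F(x^*),0)$ and $\mathbf W'\mathbf Cy^*=\Pi^\perp(\mathbf b-\mathbf Ax^*)$. By (14), $\|y^*\|\lesssim\|\Pi^\perp\mathbf b\|/\Delta+\|x^*\|\lesssim R$. So $O(\mathcal T)$ iterations suffice.

An iteration uses one gradient of $F$ and $O(\sqrt{\kappa_r})$ applications of $\mathbf B$, $\mathbf B^\top$, $\mathbf Q_\Delta$, $\mathbf M'$ and $\mathbf P$. By Lemma 4, and since $\sqrt{\kappa_W\kappa_r}\le\Phi_2$, this costs $O(\sqrt{\kappa_A})$ matrix multiplications and $O(\Phi)$ communications. ∎

## Appendix B. Proofs of Theorems 2 and 3

We describe gossip matrices before scaling. Accordingly, write $\kappa(W)=\lambda_n/\lambda_2$ and $\tau(W)=\sum_{j\ge2}\lambda_n/\lambda_j$. Let $\Lambda_K$ be the Laplacian of the path on $\{0,\dots,K\}$.

### B.1 Example functions and the dual solution

We use a finite form of the chain of Nesterov (2004). Given $\chi\ge1/32$, put

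$$k_0=\big\lfloor\tfrac14\sqrt\chi\log(1/\varepsilon)\big\rfloor,\qquad K=2k_0-1 .$$

If $c_0$ is small enough, then $k_0-1\ge\frac18\sqrt\chi\log(1/\varepsilon)$.

**Lemma 5.** There is a vector $\zeta\ne0$ such that $(I+\chi\Lambda_K)\zeta$ is a multiple of $e_0$, and

$$\chi\,\zeta^\top\Lambda_K\zeta\le\|\zeta\|^2,\qquad\sum_{k\ge k_0}\zeta_k^2\ge\tfrac12\sqrt\varepsilon\,\|\zeta\|^2 .$$

*Proof.* Define $\vartheta$ by $2\sinh(\vartheta/2)=\chi^{-1/2}$, so that $\vartheta\le\chi^{-1/2}$. Let $\zeta_k=\cosh\big(\vartheta(K+\frac12-k)\big)$. The identities $\zeta_{k-1}+\zeta_{k+1}=(2+1/\chi)\zeta_k$ and $\zeta_{K+1}=\zeta_K$ give the first claim. The second follows from

$$0\le\zeta_{k-1}-\zeta_k=\chi^{-1/2}\sinh\big(\vartheta(K+1-k)\big)\le\chi^{-1/2}\zeta_{k-1}.$$

For the third, sum $\zeta_{k+k_0}^2\ge e^{-2\vartheta k_0}\zeta_k^2\ge\sqrt\varepsilon\,\zeta_k^2$ over $k<k_0$. ∎

Let $\Xi$ be a finite set. Equip $\mathbb R^\Xi$ with the inner product of the uniform probability measure, so that the constant function $\mathbf 1$ is a unit vector. Identify $\mathbb R^m$ with $\mathbb R^{K+1}\otimes\mathbb R^\Xi$, using normalized indicators as coordinates. The coordinate $(j,\xi)$ has *level* $j$.

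We will choose matrices $D_i$ with $m$ rows and a common set of column indices, each index having a level in $\{1,\dots,K\}$. For some $s\ge\mu_A/32$ that does not depend on $K$, they will satisfy

$$\|D_i\|^2\le L_A/2,\qquad\frac1n\sum_iD_iD_i^\top(v\otimes\mathbf 1)=s\,(\Lambda_Kv)\otimes\mathbf 1\quad\text{for all }v. \tag{16}$$

Take $\chi=\kappa_fs/\mu_A$, split $x_i=(x_i',x_i'')$, and define

$$A_i=[D_i\ \ \sqrt{\mu_A}\,I],\qquad f_i(x_i)=\frac{\mu_f}2\|x_i'\|^2+\frac{L_f}2\|x_i''\|^2,\qquad b_i=\frac{\mu_A}{L_f}\big((I+\chi\Lambda_K)\zeta\big)\otimes\mathbf 1 .$$

Assumptions 1 and 2 hold, since $S\succeq\mu_AI$ and $\kappa_A\ge2$. Each $b_i$ is supported on level $0$.

With $z=\zeta\otimes\mathbf 1$, the point

$$x_i'^*=D_i^\top z/\mu_f,\qquad x_i''^*=\sqrt{\mu_A}\,z/L_f$$

is feasible by (16) and satisfies $\nabla f_i(x_i^*)=A_i^\top z$. It is therefore the solution. By (16) and Lemma 5, $\sum_i\|x_i'^*\|^2\le\kappa_f\sum_i\|x_i''^*\|^2$.

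Scale $\zeta$ so that $\|x^*\|^2=1/2$. Then $R\le1$. If all the $x_i''$ vanish on the levels $k_0$ and above, Lemma 5 gives

$$\|x-x^*\|^2\ge\tfrac12\sqrt\varepsilon\sum_i\|x_i''^*\|^2\ge\frac{\sqrt\varepsilon}{8\kappa_f}>\varepsilon. \tag{17}$$

### B.2 Propagation of information

**Lemma 6.** Suppose that (16) holds. Let $\phi_{j,\xi}$ be functions from the nodes to $[0,\ell]$ that change by at most $1$ along each edge. Suppose that every column of $D_i$ of level $k$ is supported on coordinates $(j,\xi)$ with

$$j\ell+\phi_{j,\xi}(i)=k\ell .$$

Then reaching accuracy $\varepsilon$ requires at least $\frac18\ell\sqrt{\kappa_fs/\mu_A}\,\log(1/\varepsilon)$ communication rounds.

*Proof.* At node $i$, assign the time $j\ell+\phi_{j,\xi}(i)$ to the coordinate $(j,\xi)$ of $\mathbb R^m$ and of $x_i''$. Assign the time $k\ell$ to each coordinate of $x_i'$ of level $k$. We claim that after $r$ communication rounds, both memories of node $i$ are supported on coordinates whose time at $i$ is at most $r+\ell$.

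The claim holds initially, since $b_i$ has level $0$. The gradient, conjugate gradient and proximal maps of $f_i$ are linear and diagonal. The nonzero entries of $A_i$ join only coordinates of equal time. Hence local rounds preserve the claim. The times of one coordinate at adjacent nodes differ by at most $1$, so a communication round raises the bound by at most $1$.

Coordinates of level at least $k_0$ have time at least $k_0\ell$. Thus (17) applies whenever $r<(k_0-1)\ell$. ∎

### B.3 The expander example: the term $\Phi_1$ and Theorem 3

**Graph.** For every $\nu\ge1$ there is a 3-regular bipartite multigraph with $\nu$ vertices on each side whose nontrivial adjacency eigenvalues have modulus at most $2\sqrt2$ (Marcus et al., 2018). Label each side by $1,\dots,\nu$. Replace each edge $(\alpha,\beta)$ by the four *arms* $(\pm\alpha,\pm\beta)$.

Each of the $12\nu$ arms is a path with positions $t=0,\dots,\ell$. At position $0$, join the six arms with the same signed first label into a clique. At position $\ell$, do the same for the second label. The resulting graph has maximum degree $6$.

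Let $P_0$ and $P_1$ be the projectors in $\mathbb R^{12\nu}$ that average over arms with the same first label and the same second label, respectively. Take

$$W=I\otimes\Lambda_\ell+(I-P_0)\otimes e_0e_0^\top+(I-P_1)\otimes e_\ell e_\ell^\top\preceq5I .$$

On a uniformly random arm the two signs are independent. So the correlation between a mean-zero function of the first label and one of the second involves only their even parts, and it is at most $2\sqrt2/3$. Hence, on mean-zero vectors,

$$(I-P_0)+(I-P_1)\succeq(1-2\sqrt2/3)I\succeq I/18 .$$

Let $g=(g_0,\dots,g_\ell)$ with $g_t\in\mathbb R^{12\nu}$, and put $\mathcal E=g^\top Wg$. Then

$$\|g_t-g_0\|^2\le\ell\mathcal E,\qquad\|(I-P_0)g_0\|^2\le\mathcal E,\qquad\|(I-P_1)g_0\|^2\le4\ell\mathcal E .$$

Therefore $g_0$ is within squared distance $90\ell\mathcal E$ of a constant vector, and $g$ is within squared distance $O(\ell^2\mathcal E)$ of one. This proves $\lambda_2\gtrsim\ell^{-2}$.

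To bound $\tau(W)$, use this estimate for $\lambda_2,\dots,\lambda_{12\nu}$. For the remaining eigenvalues use $W\succeq I\otimes\Lambda_\ell$ and $\operatorname{tr}\Lambda_\ell^+=\ell(\ell+2)/6$. For an absolute constant $C_1$ we obtain

$$\kappa(W)\le C_1\ell^2,\qquad\tau(W)\le C_1\nu\ell^2. \tag{18}$$

**Matrices.** Let $\Xi=\{\pm1\}^{2\nu}$, with coordinate functions $\xi_1,\dots,\xi_\nu,\xi'_1,\dots,\xi'_\nu$. Put $\xi_{-\alpha}=-\xi_\alpha$ and $\xi'_{-\beta}=-\xi'_\beta$. For a node $i$ on the arm $(\alpha,\beta)$, define

$$u_i^+=\tfrac12(1+\xi_\alpha)(1+\xi'_\beta),\qquad u_i^-=\tfrac12(1-\xi_\alpha)(1-\xi'_\beta).$$

These are unit vectors in $\mathbb R^\Xi$ with disjoint supports, and $\langle u_i^\pm,\mathbf 1\rangle=\frac12$. Averaging over the four sign choices shows that $\frac1n\sum_iu_i^\pm=\frac12\mathbf 1$. The matrix $D_i$ has one column of each level:

$$D_ie_k=\gamma\,(e_{k-1}\otimes u_i^+-e_k\otimes u_i^-),\qquad\gamma^2=\tfrac18\min\{\delta_c^2,\nu\delta_r^2\}.$$

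Every node thus holds every link of the chain. However, consecutive links read their common variable through orthogonal vectors, so $D_i^\top D_i=2\gamma^2I$.

The mean matrix has columns $\bar De_k=\frac\gamma2(e_{k-1}-e_k)\otimes\mathbf 1$. For every $i$,

$$D_i^\top(v\otimes\mathbf 1)=\tfrac\gamma2\,(v_{k-1}-v_k)_{k=1}^K .$$

This proves (16) with $s=\gamma^2/4\ge\mu_A/32$. It also shows that $x_i^*$ does not depend on $i$.

**Similarity.** Take $A_0=\bar A$. Then $\|E_i\|^2\le8\gamma^2\le\delta_c^2$, which gives the last two conditions in (2).

For the row variance, note that $u_i^\pm-\frac12\mathbf 1=\frac12(\pm\xi_\alpha\pm\xi'_\beta+\xi_\alpha\xi'_\beta)$. Fix $g\in\mathbb R^\Xi$. Averaging over signs removes the cross terms, so

$$\frac1n\sum_i\big\langle u_i^\pm-\tfrac12\mathbf 1,g\big\rangle^2=\frac1{12\nu}\sum_{\text{edges }(\alpha,\beta)}\Big(\langle\xi_\alpha,g\rangle^2+\langle\xi'_\beta,g\rangle^2+\langle\xi_\alpha\xi'_\beta,g\rangle^2\Big)\le\frac{\|g\|^2}{4\nu}.$$

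The inequality holds because distinct characters are orthonormal and each occurs at most three times. Applying it to each level $z_k$ of a vector $z\in\mathbb R^m$ gives

$$\frac1n\sum_i\|E_i^\top z\|^2\le\frac{2\gamma^2}{4\nu}\sum_{k=1}^K\big(\|z_{k-1}\|^2+\|z_k\|^2\big)\le\frac{\gamma^2}\nu\|z\|^2\le\delta_r^2\|z\|^2. \tag{19}$$

**Deriving the bound.** For the node $i$ at position $t$ of the arm $(\alpha,\beta)$, set

$$\phi_{j,\xi}(i)=(\ell-t)\frac{1+\xi_\alpha}2+t\,\frac{1+\xi'_\beta}2 .$$

This function changes by at most $1$ along an arm and is constant on each clique. It equals $\ell$ on the support of $u_i^+$ and $0$ on the support of $u_i^-$. Hence Lemma 6 applies and gives

$$N_W\gtrsim\ell\sqrt{\kappa_f\min\{\kappa_c,\nu\kappa_r\}}\,\log(1/\varepsilon). \tag{20}$$

Choose $\ell=\lfloor\sqrt{\kappa_W/C_1}\rfloor$, which is positive if $C_0\ge C_1$, and $\nu=\lfloor\tau_W/\kappa_W\rfloor$. Assumption 3 holds by (18), and (20) becomes $N_W\gtrsim\sqrt{\kappa_f}\,\Phi_1\log(1/\varepsilon)$.

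For Theorem 3, keep this $\ell$, take $\delta_r^2=\delta_c^2=\Delta^2=L_A$, and choose any $\nu\ge L_A/\delta^2$. Then $\gamma^2=L_A/8$, and (19) and (20) give the claims. ∎

### B.4 The layered example: the term $\Phi_2$

**Graph.** Put

$$\rho=\min\{\kappa_\Delta/\kappa_r,\tau_W\},\qquad J=2+\lfloor\tfrac12\log_2\rho\rfloor,\qquad p=\Big\lfloor\tfrac1{100}\sqrt{\min\{\kappa_W,\tau_W/J\}}\Big\rfloor .$$

Then $J-1\asymp h$ and $2^{J+1}\le8\sqrt\rho$. Also $p\ge1$ if $C_0$ is large enough.

The graph has layers $t=0,\dots,T$, where $T=(J+1)p-1$. Layer $t$ has $n_t=2^{\lfloor t/p\rfloor}$ nodes, so $n=p(2^{J+1}-1)$. Join each node of layer $t$ to each node of layer $t+1$ with weight $1/n_{t+1}$, and let $W$ be the Laplacian. The weighted degrees lie in $[\frac12,2]$, so $W\preceq4I$.

A vector supported on one layer and summing to zero is an eigenvector with eigenvalue at least $1/2$. The orthogonal complement of these vectors consists of those that take a constant value $g_t$ on each layer $t$. For such vectors,

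$$\mathcal E(g):=g^\top Wg=\sum_{t<T}n_t(g_t-g_{t+1})^2,\qquad\|g\|^2=\sum_tn_tg_t^2 .$$

By Cauchy interlacing, the $T$ positive eigenvalues on this subspace dominate the $T$ eigenvalues of its compression to $\{g_T=0\}$. Let $m_t=n_0+\dots+n_t\le2pn_t$. If $g_T=0$, summation by parts gives

$$\|g\|^2=\sum_{t<T}m_t(g_t^2-g_{t+1}^2)\le2p\sum_{t<T}n_t\,|g_t-g_{t+1}|\,|g_t+g_{t+1}|\le4p\sqrt{\mathcal E(g)}\,\|g\|.$$

Hence $\kappa(W)\le64p^2\le\kappa_W$.

For $t<T$, take the indicator of the layers $0,\dots,t$ divided by $\sqrt{n_t}$. These vectors form an $\mathcal E$-orthonormal basis of $\{g_T=0\}$. The inverse eigenvalues of the compression therefore sum to $\sum_{t<T}m_t/n_t\le2pT$. It follows that

$$\tau(W)\le4(2n+2pT)\le64p\sqrt{\tau_W}+16Jp^2\le\tau_W .$$

**Matrices.** Let $\mathcal V_0$ be the set of $p$ nodes in the first $p$ layers. Let $\mathcal V_1$ be any $p$ nodes from the last $p$ layers. The distance between these sets exceeds $\ell:=(J-1)p$, and $\ell\asymp\Phi_2/\sqrt{\kappa_r}$.

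Let $\Xi$ be a single point, and set $s=\delta_r^2/32$ and $\gamma^2=sn/p$. Since $n/p\le8\sqrt\rho\le8\Delta^2/\delta_r^2$, we have $\gamma^2\le\Delta^2/4$. Index the columns by pairs $(i',k)$, where $i'$ is a node and $k$ is the level. Column $(i,k)$ of $D_i$ equals $\gamma(e_{k-1}-e_k)$ if $i\in\mathcal V_{k\bmod2}$. All other columns of $D_i$ are zero.

The nonzero columns of each $D_i$ are orthogonal, and different nodes use different column indices. Therefore

$$\|D_i\|^2\le2\gamma^2\le\frac{\Delta^2}2,\qquad\frac1n\sum_iD_iD_i^\top=s\Lambda_K\preceq\delta_r^2I,\qquad\frac1n\sum_iD_i^\top D_i\preceq\frac{2s}pI\preceq\delta_c^2I .$$

This verifies (16), and it verifies (2) with $A_0=[0\ \ \sqrt{\mu_A}I]$.

**Deriving the bound.** Set $\phi_j(i)=\min\{\ell,\operatorname{dist}(i,\mathcal V_{j\bmod2})\}$. If $i\in\mathcal V_{k\bmod2}$, then $\phi_{k-1}(i)=\ell$ and $\phi_k(i)=0$. Lemma 6 gives

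$$N_W\gtrsim\ell\sqrt{\kappa_f\kappa_r}\log(1/\varepsilon)\asymp\sqrt{\kappa_f}\,\Phi_2\log(1/\varepsilon).$$

The harder of the examples in B.3 and B.4 proves the communication bound of Theorem 2.

### B.5 Matrix multiplications and gradient computations

For these bounds we use two identical nodes joined by an edge. Assumptions 3 and 4 then hold, and communication adds nothing to the memories.

For matrix rounds, use B.1 with $\Xi$ a single point and $D_ie_k=\sqrt{L_A/8}\,(e_{k-1}-e_k)$. Then (16) holds with $s=L_A/8$. A matrix round raises the highest level in memory by at most one, and no other operation raises it. By (17), $N_A\ge k_0\gtrsim\sqrt{\kappa_f\kappa_A}\log(1/\varepsilon)$.

For gradient rounds, apply Lemma 5 with $\chi=(\kappa_f-1)/4$. Take $m=1$, $A_i=[0\ \ \sqrt{\mu_A}]$, $b_i=0$ and

$$f_i(x',x'')=\frac{\mu_f}2(x'-\zeta)^\top(I+\chi\Lambda_K)(x'-\zeta)+\frac{\mu_f}2(x'')^2 .$$

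Assumptions 1 and 2 hold, and $x_i^*=(\zeta,0)$. Scale $\zeta$ so that $R=\|x^*\|=1$. After $r$ gradient rounds, only the coordinates $0,\dots,r-1$ of $x_i'$ can be nonzero. If $r\le k_0$, Lemma 5 bounds the squared error below by $\frac12\sqrt\varepsilon>\varepsilon$. Hence $N_f\gtrsim\sqrt{\kappa_f}\log(1/\varepsilon)$, which completes the proof of Theorem 2. ∎
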